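\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\allowdisplaybreaks

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\len}{len}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{The price of martingale validity with many nuisance parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $y_i=\theta+\ip{w_i}{\gamma}+\xi_i$, where $\gamma\in\R^p$ is unknown and each $w_i$ may depend on the past. We study equal-tailed, possibly randomized confidence intervals for $\theta$ that are valid in finite samples under every such adaptive design. How many observations do they need in order to be, with high probability on iid standard Gaussian covariates, as short as the $z$-interval from $N$ observations with $\gamma$ known? If only nonadaptive designs had to be covered, $N+(1+o(1))p$ would suffice. For standard Gaussian noise and $p\ge N^\nu$, with $\nu>0$ arbitrary but fixed, we prove that the answer is
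\[
N+(1+o(1))\,p\log N .
\]
Each nuisance parameter thus costs $\log N$ observations, even though the data are in fact iid. The upper bound is attained in closed form. The lower bound uses a design that hides the signal in the analyst's uncertainty about $\gamma$. To first order, the same sample size suffices for bounded or sub-Gaussian martingale noise with a known bound but unknown variance, when width is measured on homoskedastic iid data with sub-Gaussian covariates of concentrated norm. In particular, on Gaussian data a martingale-valid interval can be Gaussian-efficient if and only if $p\log n=o(n)$, and it cannot shrink uniformly to a point when $n=O(p)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An analyst often cannot rule out that later observations were influenced by earlier ones. One would like to insure against this possibility and pay little when the data turn out to be independent and identically distributed (iid). \citet{mr2026} showed that, for the mean of bounded data, the insurance is free to first order. Their betting interval is valid under martingale dependence and has the central limit theorem width on iid data. They asked for a general efficiency theory with matching lower bounds, and named nuisance parameters and richer martingale dependence among the cases it should cover.

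We carry this out for linear regression, where both features are present. The insurance has a price, and we determine it.

\paragraph{Three desiderata.}
Let $(\F_i)$ be a filtration, and suppose that we observe
\begin{equation}\label{eq:model}
 y_i=\theta+\ip{w_i}{\gamma}+\xi_i,\qquad i=1,\dots,n,
\end{equation}
together with the covariates $w_i\in\R^p$, $p\geq 1$. Here $w_i$ is $\F_{i-1}$-measurable, and $\xi_i$ is $\F_i$-measurable and $\cN(0,1)$ given $\F_{i-1}$. The rule that produces $w_i$ is unknown and may be randomized. Fix $\delta\in(0,1)$, let $\Phi$ be the standard normal cdf, and put $z_q=\Phi^{-1}(q)$ and $z=z_{1-\delta/2}$.

We ask three things of an interval $\mathcal I=[\underline\theta,\overline\theta]$, which may use external randomization. It should be \emph{martingale-valid}: under every law satisfying \eqref{eq:model},
\begin{equation}\label{eq:valid}
 \Pb(\underline\theta>\theta)\le\delta/2
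 \qquad\text{and}\qquad
 \Pb(\overline\theta<\theta)\le\delta/2 .
\end{equation}
It should be \emph{short on iid data}. Write $\Pb_{\theta,\gamma}$ for the law under which the $w_i$ are iid $\cN(0,I_p)$ and independent of the noise. For a target precision $N$, we require
\begin{equation}\label{eq:short}
 \inf_{\theta,\gamma}\ \Pb_{\theta,\gamma}\bigl\{\len(\mathcal I)\le 2z/\sqrt N\bigr\}\ \ge\ 1-1/N .
\end{equation}
Finally, it should be \emph{easy to compute}.

Let $n^*(N,p)$ be the least $n$ at which \eqref{eq:valid} and \eqref{eq:short} can hold together. If $\gamma$ were known, $N$ observations would be enough. The least-squares interval is valid for all nonadaptive designs. Under $\Pb_{\theta,\gamma}$ its length is $2z/\sqrt{nB}$ with $B\sim\operatorname{Beta}((n-p)/2,p/2)$, so it meets \eqref{eq:short} with $N+(1+o(1))p$ observations. Our main result is the following.

\begin{theorem}[The price of martingale validity]\label{thm:main}
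Fix $\delta,\nu\in(0,1)$. As $N\to\infty$, uniformly over $p\ge N^\nu$,
\[
 n^*(N,p)=N+(1+o(1))\,p\log N .
\]
\end{theorem}

The $o(1)$ multiplies only the second term. The theorem therefore identifies the number of extra observations even when it is a vanishing fraction of $N$, as for $p=N^{0.01}$. It also covers $p$ far larger than $N$.

\paragraph{The proposed confidence interval.}
Throughout, $m=\min(N,p)$. Given $\rho_0>0$, define a positive decreasing sequence, which we call the \emph{clock}, by
\begin{equation}\label{eq:clock}
 \rho_{i-1}=\rho_i+\varphi_i,\qquad \varphi_i=\frac{\rho_i}{\rho_i+p}.
\end{equation}
Let $N>2/\delta$, and take $\rho_0=N+m$, $v=\rho_0+m/4$ and $S_0=0\in\R^p$. Compute
\begin{equation}\label{eq:weights}
 c_i=\frac{\rho_i-\ip{w_i}{S_{i-1}}}{\rho_i+p},\qquad S_i=S_{i-1}+c_iw_i .
\end{equation}
If a weight would take $\sum_{j\le i}c_j^2$ above $v$, set it and all later weights to zero. Let $\widehat\gamma$ be the least-squares estimate of $\gamma$, and let $V$ be the Gram matrix of the vectors $(1,w_i)$. Put
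\begin{equation}\label{eq:radius}
 \varrho(V,\eta)=\frac{\sqrt{\{\lambda_{\min}(V)+n\}\{\log\det(I+V/n)+2\log(1/\eta)\}}}{\lambda_{\min}(V)} .
\end{equation}
With an independent $Z\sim\cN(0,1)$, report
\begin{equation}\label{eq:interval}
 \frac{\sum_ic_iy_i-\ip{S_n}{\widehat\gamma}+(v-\sum_ic_i^2)^{1/2}Z}{\sum_ic_i}
 \ \pm\
 \frac{z_{1-\delta/2+1/N}\sqrt v+|S_n|\,\varrho(V,1/N)}{\sum_ic_i}.
\end{equation}
If $V$ is singular or $\sum_ic_i\le0$, report $\R$. The computation takes one least-squares fit and one further pass over the data.

\paragraph{Our contributions.}
First, we prove that \eqref{eq:interval} attains the sample size in Theorem~\ref{thm:main}.

Second, we prove the matching lower bound for all tests and equal-tailed intervals, linear or not. It holds with Gaussian noise of known variance, so adaptivity of the design alone is responsible for the loss. It is also local: the prior used in the proof concentrates at $\gamma=0$.

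Third, we give a deterministic interval for any linear functional under sub-Gaussian martingale noise with unknown variance. On the iid models described in Section~\ref{sec:unknown}, it needs $(1+o(1))(N+p\log N)$ observations. Together with the lower bound, this shows that if $p\log n/n\to c<1$, the best martingale-valid interval has efficiency exactly $1-c$ relative to least squares under $\Pb_{\theta,\gamma}$.

\paragraph{Outline.}
Sections~\ref{sec:related} and~\ref{sec:background} cover earlier work and standard tools. Section~\ref{sec:design} explains why one clock governs both bounds. Section~\ref{sec:price} states the two halves of Theorem~\ref{thm:main}, and Section~\ref{sec:unknown} treats unknown variance. Section~\ref{sec:conclusion} lists what remains open. The proofs of the theorems are in Appendix~\ref{app:proofs}.

\section{Related work}
\label{sec:related}

\paragraph{Efficient finite-sample intervals.}
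Betting intervals for bounded means were developed by \citet{wsr2024}. \citet{vo2025} recompute the bet from the remaining target and horizon, and \citet{mr2026} reach the Gaussian width by tracking a Gaussian rejection probability. We take the pairing of martingale validity with iid efficiency from that paper. Related efficiency results concern Gaffke's interval \citep{ming2026} and unbounded means \citep{rm2026}. All of these treat a scalar mean. Requiring coverage on a large model and shortness on a submodel is the adaptation problem of \citet{cl2004}, and counting extra observations goes back to \citet{hl1970}.

\paragraph{Inference under adaptive designs.}
Least squares is asymptotically normal when the design is stable \citep{lw1982}; see \citet{shen2026} for a directional version. Without stability, the self-normalized bound of \citet{aps2011} gives finite-sample coverage, but its projection on one coordinate is too wide by a factor of order at least $\sqrt p$ on iid data. \citet{deshpande2018} introduced predictable weights that balance the design online, and \citet{khamaru2025} obtained asymptotic intervals in fixed dimension that are optimal up to logarithmic factors. \citet{lin2023} allow growing dimension when few coordinates are adaptive. Our weights belong to the family of \citet{deshpande2018}. What is new in them is the regularization schedule \eqref{eq:clock} and its exact optimality. Near the horizon they reduce to the randomized Kaczmarz iteration \citep{sv2009}.

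\paragraph{Lower bounds.}
\citet{khamaru2025} and \citet{lattimore2023} construct adaptive designs on which one coordinate is hard to estimate, with a loss that grows with the dimension. \citet{vw2026} show that adaptivity forces an iterated logarithm even at a fixed horizon. These bounds concern worst-case designs, whereas ours limits the performance of a valid procedure on iid data. Our design resembles the insider of \citet{kyle1985}, who acts on the market's estimation error while the order flow looks like noise. A sample size of order dimension times log-precision also appears in regression with limited memory \citep{ssv2019,openai2026}. We place no restriction on memory or computation.

\section{Background}
\label{sec:background}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

\subsection{Padded Gaussian sums}

A predictable sum of Gaussian variables becomes exactly Gaussian when its variance is padded to a constant. This standard device also underlies adaptive composition in Gaussian differential privacy \citep{st2022}.

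\begin{lemma}\label{lem:pad}
Let $v>0$ be a constant.
\begin{enumerate}
\item[(a)] Suppose that $\xi_i$ is $\cN(0,1)$ given $\F_{i-1}$, the $c_i$ are predictable with $\sum_ic_i^2\le v$, and $Z\sim\cN(0,1)$ is independent. Then $\sum_ic_i\xi_i+(v-\sum_ic_i^2)^{1/2}Z\sim\cN(0,v)$.
\item[(b)] Suppose that $\Pb$ and $\Qb$ are generated by the same sequence of Markov kernels, with one exception. Given the past, $y_i$ is normal with variance one under both laws, and its mean under $\Pb$ exceeds its mean under $\Qb$ by a predictable amount $\mu_i$. Then, for every event $E$,
\[
 \Pb(E)\le\Phi\bigl\{\Phi^{-1}(\Qb(E))+\sqrt v\bigr\}+\Pb\Bigl(\sum_i\mu_i^2>v\Bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), the exponential martingale gives the moment generating function $e^{s^2v/2}$. For (b), let $\Pb'$ switch off the drift from the first round at which $\sum_{j\le i}\mu_j^2>v$. It agrees with $\Pb$ on $\{\sum_i\mu_i^2\le v\}$. Append one more unit-variance observation whose drift under $\Pb'$ brings the sum of squared drifts to $v$. By (a), $\log(d\Pb'/d\Qb)$ is now $\cN(-v/2,v)$ under $\Qb$. The Neyman--Pearson lemma finishes the proof.
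\end{proof}

\subsection{Two concentration bounds}

Suppose that $y_i=\ip{x_i}{\beta}+\xi_i$, with predictable $x_i\in\R^d$ and
\begin{equation}\label{eq:subg}
 \E(e^{s\xi_i}\mid\F_{i-1})\le e^{s^2/2}\qquad\text{for all }s\in\R .
\end{equation}
Let $V=\sum_ix_ix_i^\top$. Theorem~1 of \citet{aps2011} states that, with probability at least $1-\eta$,
\[
 \Bigl|(V+nI)^{-1/2}\sum_ix_i\xi_i\Bigr|^2\le\log\det(I+V/n)+2\log(1/\eta).
\]
The least-squares estimate satisfies $V(\widehat\beta-\beta)=\sum_ix_i\xi_i$. Hence, on this event,
\begin{equation}\label{eq:ball}
 |\widehat\beta-\beta|\le\varrho(V,\eta).
\end{equation}

Next, let $x_1,\dots,x_n$ be iid with $\E x_ix_i^\top=I_d$ and sub-Gaussian norm at most $K$. With probability at least $1-2e^{-cs^2}$,
\begin{equation}\label{eq:cov}
 \|V/n-I\|\le\max(u,u^2),\qquad u=C\sqrt{d/n}+s/\sqrt n ,
\end{equation}
where $c$ and $C$ depend only on $K$ \citep[Theorem~5.39 and Remark~5.40]{vershynin2012}.

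\section{The clock as a design principle}
\label{sec:design}

The discussion in the next two subsections is motivation. The proofs use only the identity \eqref{eq:identity} and Lemma~\ref{lem:clock}.

\subsection{The analyst's problem}

Predictable weights keep $\sum_ic_i\xi_i$ a martingale, but they leave the bias $\ip{S_n}{\gamma-\widehat\gamma}$. An adaptive design can align these two vectors, so the analyst must steer $S_n$ almost to zero without seeing future covariates. Suppose that an imbalance $S_i$ after round $i$ is charged $|S_i|^2/\rho_i$. With $Y_i=\ip{w_i}{S_{i-1}}$, expanding $|S_i|^2$ shows that the weights \eqref{eq:weights} satisfy
\begin{equation}\label{eq:identity}
 c_i^2+\frac{|S_i|^2}{\rho_i}
 =\frac{|S_{i-1}|^2}{\rho_i}+\varphi_i-\frac{Y_i^2}{\rho_i(\rho_i+p)}+\frac{c_i^2(|w_i|^2-p)}{\rho_i}.
\end{equation}
On iid data the right side has conditional mean close to $|S_{i-1}|^2/\rho_{i-1}+\varphi_i$, so the charges are consistent over time. Also $c_i$ has conditional mean $\varphi_i$. Round $i$ thus supplies $\varphi_i$ units of information in place of one, and all the rounds supply $\rho_0-\rho_n$.

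\subsection{The adversary's problem}

An adversary wants data with intercept $h$ to look like data with intercept zero. Put a Gaussian prior on $\gamma$, and let $\Delta$ be the difference between its posterior means under the two explanations. The visible signal in round $i$ is $X=h+\ip{w_i}{\Delta}$.

The adversary can correlate $w_i$ with the posterior error in $\gamma$ while keeping its marginal law $\cN(0,I_p)$. Revealing $w_i$ then moves the posterior mean. A move of $-Xw_i/(\rho_i+p)$ shrinks the signal to about $\varphi_iX$, but it enlarges $\Delta$. If the future signal is charged $\rho_i(h^2+|\Delta|^2)$, this move is optimal, and the charges again obey \eqref{eq:clock}. The total squared signal is at most about $h^2\rho_0$, which matches the analyst's information.

\subsection{Solving the recursion}

\begin{lemma}\label{lem:clock}
Let $F(\rho)=\rho+p\log\rho$. For every $i$,
\[
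 0\le i-\{F(\rho_0)-F(\rho_i)\}\le\log\frac{\rho_0}{\rho_i},\qquad
 \sum_{j\le i}\frac{\varphi_j}{\rho_j}\le2\log\frac{\rho_0}{\rho_i},\qquad
 \sum_{j\le i}\frac{\varphi_j}{\rho_j^2}\le\frac2{\rho_i}.
\]
\end{lemma}

\begin{proof}
Put $x=\varphi_j/\rho_j=1/(\rho_j+p)\le1$, so that $\rho_{j-1}/\rho_j=1+x$. Then $1-\{F(\rho_{j-1})-F(\rho_j)\}=p\{x-\log(1+x)\}$, which lies between $0$ and $x/2\le\log(1+x)$. Moreover, $1/\rho_j-1/\rho_{j-1}\ge\varphi_j/(2\rho_j^2)$. Sum over $j$.
\end{proof}

Running the clock from $N$ down to $1$ therefore takes about $N+p\log N$ rounds.

\section{The exact price of martingale validity}
\label{sec:price}

\subsection{Validity and length of the proposed interval}

\begin{theorem}[Upper bound]\label{thm:upper}
The interval \eqref{eq:interval} satisfies \eqref{eq:valid} for all $n$, $p$ and $N>2/\delta$. Fix $\epsilon,\nu\in(0,1)$, let $p\ge N^\nu$, and let $n=\lceil N+(1+\epsilon)p\log N\rceil$. Then, uniformly in $p$, $\theta$ and $\gamma$,
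\[
 \Pb_{\theta,\gamma}\bigl\{\len(\mathcal I)\le2z/\sqrt N\bigr\}\ge1-O(N^{-2}).
\]
\end{theorem}

\textit{Proof sketch.}
Lemma~\ref{lem:pad}(a) and \eqref{eq:ball} give validity. On iid data, summing \eqref{eq:identity} shows that $\sum_ic_i^2\le\rho_0+o(m)$, while $\sum_ic_i=\rho_0+o(m)$. The clock ends below $N^{-\epsilon/2}$, which makes the bias negligible. The proof is in Appendix~\ref{app:upper}.

\subsection{A matching bound for every valid test}

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $\epsilon,\nu,\alpha\in(0,1)$ and $K>0$. Let $N\to\infty$, $p\ge N^\nu$ and $n\le N+(1-\epsilon)p\log N$. There is a centered Gaussian prior $\pi$ on $\R^p$, with $\int|\gamma|^2\,\pi(d\gamma)\to0$, that has the following property. If $|h|\le K/\sqrt N$ and a test has level $\alpha$ under every law \eqref{eq:model} with $\theta=h$, then
\[
 \int\Pb_{0,\gamma}(\text{the test rejects})\,\pi(d\gamma)
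 \le\Phi\bigl(|h|\sqrt{N-m/3}-z_{1-\alpha}\bigr)+O(N^{-2}).
\]
The error term is uniform in $p$, $n$, $h$ and the test.
\end{theorem}

In words, the test is less powerful than the $z$-test based on $N$ observations with $\gamma$ known.

\textit{Proof sketch.}
The move in Section~\ref{sec:design} hides the mean of the signal, but it also lowers the posterior variance of $\gamma$, and the analyst could detect that. Near the horizon we therefore add a secret random term to the move, which restores the variance in the direction of $w_i$. The exact posterior is then no longer Gaussian.

To avoid computing it, we let the design follow a surrogate for $\gamma$ that changes slightly in each round, just enough to keep its posterior Gaussian. The data generated from the surrogate have \emph{exactly} the law $\int\Pb_{0,\gamma}\,\pi(d\gamma)$. They differ from an adaptive model with intercept $h$ only by a predictable drift in the responses. We show that the squared drifts sum to at most $h^2(N-m/3)$ with probability $1-O(N^{-2})$, and apply Lemma~\ref{lem:pad}(b). Appendix~\ref{app:lower} has the proof, and Appendix~\ref{app:main} deduces Theorem~\ref{thm:main}.

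\medskip
The design in this proof depends on $\gamma$. For each fixed $\gamma$ it is an ordinary randomized function of the past, so \eqref{eq:valid} applies to it. The theorem does not concern an analyst who knows the sampling rule.

\section{Gaussian efficiency with unknown variance}
\label{sec:unknown}

We now take $y_i=\ip{x_i}{\beta}+\xi_i$ with predictable $x_i\in\R^d$, and assume only \eqref{eq:subg}. This covers responses in $[0,1]$, and the conditional variances may change arbitrarily. The target is $\theta=\ip a\beta$ for a given $a\ne0$. Model \eqref{eq:model} is the case $x_i=(1,w_i)$ and $d=p+1$.

\subsection{The construction}

For $n\ge3$, set
\begin{gather*}
 \bar d=\max(d,n/\log^2n),\qquad \zeta=(\bar d/n)^{1/8},\qquad \eta=\delta\zeta^{1/4}/50,\\
 n_0=\lceil\zeta n\rceil,\qquad T=\max\bigl(n_0,\ n-2n_0-\lceil\bar d\log n\rceil\bigr).
\end{gather*}
From the first $n_0$ observations, compute $\widehat\Sigma=n_0^{-1}\sum_{i\le n_0}x_ix_i^\top$ and the mean squared least-squares residual $\widehat\sigma^2$. Put $\tilde x_i=\widehat\Sigma^{-1/2}x_i$, $a_{n_0}=\widehat\Sigma^{-1/2}a$ and $v=\widehat\sigma^2|a_{n_0}|^2/T$. For $i>n_0$, let $r_i=(n_0+T-i)_+$ and
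\begin{equation}\label{eq:rweights}
 c_i=\frac{\ip{\tilde x_i}{a_{i-1}}\,\mathbf 1\{|\ip{\tilde x_i}{a_{i-1}}|\le|a_{i-1}|/\zeta\}}{r_i+\max(\bar d,|\tilde x_i|^2)},
 \qquad a_i=a_{i-1}-c_i\tilde x_i .
\end{equation}
Sums now run over $i>n_0$. Regress $y_i$ on $\tilde x_i$ over these rounds, obtaining the Gram matrix $V$, the estimate $\widehat\beta$ and the residuals $\widehat\xi_i$. Write $\varrho=\varrho(V,\eta)$, and check whether
\begin{equation}\label{eq:check}
 \Bigl|\Bigl(\sum c_i^2\widehat\xi_i^{\,2}\Bigr)^{1/2}-\sqrt v\Bigr|+\varrho\|V\|^{1/2}\max_i|c_i|\le\frac{\eta^3\sqrt v}3
 \qquad\text{and}\qquad
 8\sum|c_i|^3\le\eta^6v^{3/2}.
\end{equation}
If so, report
\begin{equation}\label{eq:rinterval}
 \sum c_iy_i+\ip{a_n}{\widehat\beta}\ \pm\ \bigl\{(z_{1-\delta/2+21\eta}+\eta)\sqrt v+|a_n|\varrho\bigr\}.
\end{equation}
Otherwise report $\ip{a_{n_0}}{\widehat\beta}\pm|a_{n_0}|\varrho$. If $2n_0>n$, $\widehat\sigma=0$, or $\widehat\Sigma$ or $V$ is singular, report $\R$.

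\subsection{Validity and efficiency}

Call a sequence of models \emph{regular iid} if the following hold for a constant $K$.
\begin{itemize}
\item The pairs $(x_i,\xi_i)$ are iid. The noise $\xi_i$ is independent of $x_i$, satisfies \eqref{eq:subg}, and has variance $\sigma^2\ge1/K$.
\item The matrix $\Sigma=\E x_ix_i^\top$ is invertible, and $\Sigma^{-1/2}x_i$ has sub-Gaussian norm at most $K$.
\item $\operatorname{Var}(|\Sigma^{-1/2}x_i|^2)=O(n^2/\log^6n)$.
\end{itemize}
The third condition follows from the second when $d\le n/\log^3n$. It holds for Gaussian covariates, with or without an intercept, whenever $d\le n$. The procedure knows neither $\sigma$ nor $\Sigma$.

\begin{theorem}[Validity and first-order optimal length]\label{thm:robust}
The interval above satisfies \eqref{eq:valid} under every predictable design and all noise obeying \eqref{eq:subg}. Fix $\epsilon>0$, and let $N\to\infty$ with $n\ge(1+\epsilon)(N+d\log N)$. Under regular iid models, uniformly in $\beta$,
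\[
 \Pb\Bigl\{\len(\mathcal I)\le2z\sigma\sqrt{a^\top\Sigma^{-1}a/N}\Bigr\}\to1 .
\]
\end{theorem}

For $d=1$ and $x_i=1$, this recovers the Gaussian width for a bounded mean, in probability rather than almost surely. The same efficiency persists as long as $d\log n=o(n)$.

To describe what happens beyond that range, call a sequence of lengths $L_n$ \emph{attainable} if some martingale-valid intervals satisfy $\inf_{\theta,\gamma}\Pb_{\theta,\gamma}\{\len(\mathcal I)\le L_n\}\to1$.

\begin{corollary}[Three regimes]\label{cor:regimes}
Let $n\to\infty$ and fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] If $p\log n/n\to c\in[0,1)$, then $(1+\epsilon)2z/\sqrt{(1-c)n}$ is attainable and $(1-\epsilon)2z/\sqrt{(1-c)n}$ is not.
\item[(ii)] If $p\log n/n\to c\in(1,\infty)$, then $n^{-1/(2c)+\epsilon}$ is attainable and $n^{-1/(2c)-\epsilon}$ is not.
\item[(iii)] If $n=O(p)$, no sequence $L_n\to0$ is attainable.
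\end{enumerate}
Moreover, a length $(1+o(1))2z/\sqrt n$ is attainable if and only if $p\log n=o(n)$. All these statements hold whether validity is required for Gaussian noise only or for all noise obeying \eqref{eq:subg}.
\end{corollary}

The proofs are in Appendices~\ref{app:robust} and~\ref{app:main}.

\section{Conclusion}
\label{sec:conclusion}

With polynomially many Gaussian covariates, validity under an unknown adaptive design raises the cost of a nuisance parameter from one observation to $\log N$. The cost is invisible to first order until the dimension reaches order $n/\log n$. It then reduces efficiency, later changes the rate, and in proportional dimension rules out shrinking intervals.

Several questions remain. We have not determined the additive cost when $p=N^{o(1)}$, or when the noise variance or the covariate covariance is unknown. Our exact constants are for equal-tailed intervals. An arbitrary interval with total error $\delta<1/2$ has error at most $\delta$ in each tail, so the lower bounds apply to it with $z_{1-\delta}$ in place of $z$. Finally, we report no simulations. The constants in \eqref{eq:check} were chosen to keep the proof short, and the check will pass only in extremely large samples. A practical version would need a sharper calibration.

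\appendix

\section{Proofs}
\label{app:proofs}

Write $\ell=\log N$. In asymptotic arguments $N$ is large, and constants $C$ may depend on the parameters that the statement fixes.

For a random variable or vector $X$ and a number $x>0$, the notation $X\lesssim x$ means that $(\E|X|^q)^{1/q}\le C_q\ell^Cx$ for every $q\ge2$, uniformly in the round. Such bounds can be multiplied, by H\"older's inequality, and added, by Minkowski's inequality. If $X_i\lesssim x_i$ are martingale differences in a Euclidean space, then
\begin{equation}\label{eq:burk}
 \max_j\Bigl|\sum_{i\le j}X_i\Bigr|\lesssim\Bigl(\sum_ix_i^2\Bigr)^{1/2}.
\end{equation}
This follows from the Burkholder--Davis--Gundy inequality, whose constants do not depend on the dimension. Finally, if $X\lesssim x$ and $c>0$ is fixed, then Markov's inequality gives $|X|\le N^cx$ with probability $1-O(N^{-2})$.

\subsection{Proof of Theorem~\ref{thm:upper}}
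\label{app:upper}

\paragraph{Step 1: validity.}
The numerator of the center in \eqref{eq:interval} equals
\[
 \theta\sum_ic_i+\Bigl\{\sum_ic_i\xi_i+\Bigl(v-\sum_ic_i^2\Bigr)^{1/2}Z\Bigr\}+\ip{S_n}{\gamma-\widehat\gamma}.
\]
The term in braces is $\cN(0,v)$ by Lemma~\ref{lem:pad}(a). By \eqref{eq:ball}, the last term is at most $|S_n|\varrho(V,1/N)$ in absolute value, except with probability $1/N$. Each tail error is therefore at most $(\delta/2-1/N)+1/N$.

\paragraph{Step 2: the weights on iid data.}
Lemma~\ref{lem:clock} gives $F(\rho_n)\ge F(\rho_0)-n\ge-\epsilon p\ell$. Hence $\rho_n\ge N^{-2\epsilon}$ and $\log(\rho_0/\rho_n)\le C\ell$. The same lemma then gives $p\log\rho_n\le-\epsilon p\ell+2p+C\ell$. Consequently,
\begin{equation}\label{eq:upclock}
 \rho_n\le N^{-\epsilon/2},\qquad
 \sum_i\frac{\varphi_i}{\rho_i}\le C\ell,\qquad
 \sum_i\varphi_i(1-\varphi_i)\le\min\Bigl(\rho_0,\ p\sum_i\frac{\varphi_i}{\rho_i}\Bigr)\le Cm\ell .
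\end{equation}

We analyze the weights \eqref{eq:weights} without truncation. Let $J$ be the first $i$ with $|S_i|^2>\ell^2m\rho_i$, or $n$ if there is none. On $\{i\le J\}$, the variable $Y_i$ is conditionally $\cN(0,|S_{i-1}|^2)$. Since $\rho_i\le2N$, on this event
\[
 Y_i\lesssim\sqrt{m\rho_i},\qquad c_i^2\lesssim\varphi_i\frac{\rho_i+m}{\rho_i+p}\le\frac{3m\varphi_i}p .
\]
Put $\Psi_i=\sum_{j\le i}c_j^2+|S_i|^2/\rho_i+\rho_i$. By \eqref{eq:identity} and $1/\rho_i-1/\rho_{i-1}\le1/\{\rho_i(\rho_i+p)\}$,
\[
 \Psi_i-\Psi_{i-1}\le\frac{|S_{i-1}|^2-Y_i^2}{\rho_i(\rho_i+p)}+\frac{c_i^2(|w_i|^2-p)}{\rho_i}.
\]
The first term is a martingale difference and is $\lesssim m/(\rho_i+p)\le(m\varphi_i/\rho_i)^{1/2}$. The second is $\lesssim\sqrt m\,\varphi_i/\rho_i$. The martingale differences $Y_i/(\rho_i+p)$ and $\varphi_iY_i/(\rho_i+p)$ are also $\lesssim(m\varphi_i/\rho_i)^{1/2}$. By \eqref{eq:burk} and \eqref{eq:upclock}, each of these four sequences has a sum over $i\le J$ that is $\lesssim\sqrt m$. As $m\ge N^\nu$, all four sums are at most $m^{2/3}$ in absolute value with probability $1-O(N^{-2})$.

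Work on that event. Since $c_i^2\ge\varphi_i^2-2\varphi_iY_i/(\rho_i+p)$,
\[
 \frac{|S_J|^2}{\rho_J}=\Psi_J-\Psi_0+\sum_{i\le J}(\varphi_i-c_i^2)\le Cm\ell+4m^{2/3}<\ell^2m .
\]
Thus $J=n$, and
\[
 \sum_ic_i^2\le\rho_0+2m^{2/3}\le v,\qquad
 \sum_ic_i\ge\rho_0-\rho_n-m^{2/3},\qquad
 |S_n|^2\le\ell^2mN^{-\epsilon/2}.
\]
In particular, no weight is truncated.

\paragraph{Step 3: the length.}
We have $(\sum_ic_i)^2/v\ge2\sum_ic_i-v\ge N+m/2$. Since $n/p\to\infty$, \eqref{eq:cov} places the spectrum of $V$ in $[n/2,2n]$ with probability $1-O(N^{-2})$. Then $\varrho(V,1/N)^2\le Cp/n\le Cm/N$. The half-length is therefore at most
\[
 \frac{z+C/N}{\sqrt{N+m/2}}+\frac{C\ell N^{-\epsilon/4}m}{N^{3/2}}\ \le\ \frac z{\sqrt N}.
\]
\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

The argument has five steps.
\begin{itemize}
\item \emph{Step 1: construction.} We generate the mixture of iid laws from a hidden surrogate for $\gamma$.
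\item \emph{Step 2: the covariance.} The posterior covariance of the surrogate stays close to the usual one.
\item \emph{Step 3: the mean.} The clock controls the posterior mean and the main part of the drift.
\item \emph{Step 4: the remaining drift.} All other contributions are negligible.
\item \emph{Step 5: change of measure.} Removing the drift gives an adaptive model with intercept $h$.
\end{itemize}

The case $h=0$ is trivial, so let $h\ne0$. Set
\[
 \eta=\frac{\min(\epsilon,\nu)}{20},\quad
 \omega=N^{-\eta/2},\quad
 \tau=\frac{N^{-\eta}}{\max(N,p)},\quad
 H=\frac h{\sqrt\tau},\quad
 U=\frac{H^2m}p=h^2N^{1+\eta}\le K^2N^\eta .
\]
Then $p\ge N^{20\eta}$ and $\tau(n+p)\le3\ell N^{-\eta}$. The prior is $\pi=\cN(0,\tau I_p)$.

In this proof the clock starts at $\rho_0=N-m/2$. Lemma~\ref{lem:clock} gives $F(\rho_n)\ge20\eta p\ell-2p\ge F(N^{10\eta})$. Hence
\begin{equation}\label{eq:lowclock}
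 \rho_n\ge N^{10\eta},\qquad
 \sum_i\frac{\varphi_i}{\rho_i}\le2\ell,\qquad
 \sum_i\varphi_i(1-\varphi_i)\le2m\ell,\qquad
 \#\{i\ge1:\rho_i\le p\}\le4p\ell .
\end{equation}
The last bound holds because $\varphi_i/\rho_i\ge1/(2p)$ when $\rho_i\le p$. Put $\bar t_i=U/\rho_i$. This sequence increases and is at most $K^2N^{-9\eta}$.

\paragraph{Step 1: construction.}
Under the mixture $\int\Pb_{0,\gamma}\,\pi(d\gamma)$, the posterior of $\gamma/\sqrt\tau$ after $i$ rounds is $\cN(b_i,B_i)$. Here $b_0=0$, $B_0=I$, and
\[
 B_i^{-1}=B_{i-1}^{-1}+\tau w_iw_i^\top,\qquad
 b_i=b_{i-1}+\sqrt\tau B_{i-1}w_iE_i,\qquad
 E_i=\frac{y_i-\sqrt\tau\ip{w_i}{b_{i-1}}}{1+\tau w_i^\top B_{i-1}w_i}.
\]
Let $\mathcal D_i$ be the $\sigma$-field generated by the first $i$ observed pairs. The mixture is characterized by
\begin{equation}\label{eq:predictive}
 w_i\mid\mathcal D_{i-1}\sim\cN(0,I),\qquad
 y_i\mid\mathcal D_{i-1},w_i\sim\cN\bigl(\sqrt\tau\ip{w_i}{b_{i-1}},\ 1+\tau w_i^\top B_{i-1}w_i\bigr).
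\end{equation}

We build a law $\Pb$ that carries the data, hidden vectors $G_i$, and $\mathcal D_i$-measurable states $(\Delta_i,\Gamma_i)$, such that
\begin{equation}\label{eq:invariant}
 G_i\mid\mathcal D_i\sim\cN(b_i+\Delta_i,\Gamma_i).
\end{equation}
Start from $G_0\sim\cN(0,I)$, $\Delta_0=0$ and $\Gamma_0=I$. Write
\[
 D_i=H^2+|\Delta_i|^2,\qquad t_i=\sum_{j\le i}\frac{D_{j-1}}{(\rho_j+p)^2}.
\]
Call state $i$ \emph{regular} if
\begin{gather}
 \|B_i-I\|\le\omega,\qquad \|B_i-\Gamma_i\|\le\ell^2t_i,\qquad 0\le\tr(B_i-\Gamma_i)\le2pt_i,\label{eq:reg1}\\
 \rho_i|\Delta_i|^2\le\ell^2Up.\label{eq:reg2}
\end{gather}
State $0$ is regular. Round $i$ is \emph{active} if states $0,\dots,i-1$ are regular, which is an event in $\mathcal D_{i-1}$.

Consider an active round $i$. We drop the index $i-1$ from $b,B,\Delta,\Gamma,D$, and the index $i$ from the other symbols. Let $u$ be a unit vector with $\Delta=|\Delta|u$, taking a fixed one if $\Delta=0$. Define
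\[
 \Pi=I-uu^\top,\qquad
 \sigma^2=\mathbf 1\{\rho\le p\}\frac{\tr(B-\Gamma)}{p^2},\qquad
 \bar s^2=\frac D{(\rho+p)^2}+\sigma^2,\qquad
 R(x)=(\Gamma-x\Pi)^{1/2}.
\]
Since $\rho\le N$, we have $\varphi H^2\le U$. Together with \eqref{eq:reg2}, this gives $\varphi D\le2\ell^2U$, and so $D/(\rho+p)^2\le2\ell^2U\varphi/\rho^2$. Also $\sigma^2\le2t_{i-1}/p$. By Lemma~\ref{lem:clock} and \eqref{eq:lowclock},
\begin{equation}\label{eq:apriori}
 t_i\le4\ell^2\bar t_i,\qquad
 \bar s_i^2\le C\ell^2\bar t_i/p,\qquad
 \sum_{j\le i}\bar s_j^2\le C\ell t_i .
\end{equation}
In particular $\|\Gamma-I\|\le2\omega$. On $[0,1/4]$ the matrix $R(x)$ is thus well defined, and the power series of the square root shows that its first two derivatives have bounded operator norm.

The round proceeds as follows.
\begin{enumerate}
\item Draw independent standard normals $\chi$ and $\zeta$. Set $X=H+\chi|\Delta|$ and $s=-X/(\rho+p)+\sigma\zeta$. Given the entire past, $X^2$ has mean $D$ and $s^2$ has mean $\bar s^2$.
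\item Put $g=G_{i-1}-b-\Delta$. If $|s|\le1/2$, draw $(w_\perp,Z)$ from $\cN(0,\Pi)\otimes\cN(0,I)$ conditioned on
\begin{equation}\label{eq:split}
 sw_\perp+R(s^2)Z=g .
\end{equation}
Otherwise draw the pair without conditioning. Output $w=\chi u+w_\perp$.
\item Set $G_i=b+\Delta+sw_\perp+R(\bar s^2)Z$, and define
\[
 \Delta'=\Delta-\frac{Xw_\perp}{\rho+p},\qquad
 \Gamma'=\Gamma-\bar s^2\Pi+\sigma^2w_\perp w_\perp^\top,\qquad
 \kappa=\Bigl(\frac{w^\top Bw}{w^\top\Gamma'w}\Bigr)^{1/2}.
\]
\item Put $g'=G_i-b-\Delta'$ and $M_i=\sqrt\tau\{\ip wb+\kappa\ip w{g'}\}$. Output $y_i\sim\cN(M_i,1)$. Set
\[
 \Delta_i=\Delta'+f,\qquad f=\sqrt\tau(\kappa\Gamma'-B)wE_i,\qquad
 \Gamma_i^{-1}=\Gamma'^{-1}+\tau\kappa^2ww^\top .
\]
\end{enumerate}
In an inactive round, draw $w_i\sim\cN(0,I)$, then $M_i\sim\cN(\sqrt\tau\ip{w_i}{b_{i-1}},\tau w_i^\top B_{i-1}w_i)$, and then $y_i\sim\cN(M_i,1)$. Such a round clearly satisfies \eqref{eq:predictive}.

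We check the active rounds by induction. By \eqref{eq:invariant}, $g$ is $\cN(0,\Gamma)$ given $(\mathcal D_{i-1},\chi,\zeta)$. This is also the unconditioned law of the left side of \eqref{eq:split}. Hence, given $\mathcal D_{i-1}$, the variables $\chi,\zeta,w_\perp,Z$ are independent with their nominal laws. It follows that $w\sim\cN(0,I)$, and that
\[
 g'=\sigma\zeta w_\perp+R(\bar s^2)Z\sim\cN(0,\Gamma')\qquad\text{given }(\mathcal D_{i-1},w).
\]
The choice of $\kappa$ now gives \eqref{eq:predictive}, and Gaussian conditioning on $y_i$ gives \eqref{eq:invariant}. Under $\Pb$, the data therefore have exactly the mixture law.

\paragraph{Step 2: the covariance.}
In an active round let $\tilde w=(\Gamma-\bar s^2\Pi)^{-1}w_\perp$. Given $\mathcal D_{i-1}$, it is centered Gaussian with covariance at most $2I$. With probability $1-O(N^{-2})$,
\begin{equation}\label{eq:event}
 \Bigl\|\sum_{i\le n}w_iw_i^\top\Bigr\|\le C(n+p),\qquad
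 \Bigl\|\sum_{i\text{ active},\ \rho_i\le p}\tilde w_i\tilde w_i^\top\Bigr\|\le Cp\ell,
\end{equation}
and every active round has $|w|^2\le2p$ and $\bigl||w_\perp|^2-p\bigr|\le\omega p$. For \eqref{eq:event}, apply a Chernoff bound to the quadratic form at each point of a $1/4$-net of the sphere with at most $9^p$ points, and use \eqref{eq:lowclock}. The norm bounds follow from chi-squared tails, because $\omega^2p\ge p^{19/20}$ and $n\le p^C$.

We claim that, on this event, \eqref{eq:reg1} holds after every active round $i$. First, $\|B_i-I\|\le C\tau(n+p)\le\omega$. For $j\le i$ we have $\|B_{j-1}-\Gamma_j'\|\le C\ell^2t_j$, and so $|\kappa_j^2-1|\le C\ell^2t_j$.

Let $A_j=\Gamma_j^{-1}-B_j^{-1}$. The resolvent identity and the Sherman--Morrison formula give
\[
 A_j-A_{j-1}=\bar s_j^2\{\Pi_j+O(\omega)\}-\sigma_j^2\{1+O(\omega)\}\tilde w_j\tilde w_j^\top+\tau(\kappa_j^2-1)w_jw_j^\top .
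\]
The first $O(\omega)$ is a matrix of that operator norm, and the second is a scalar. Summing, and using \eqref{eq:apriori}, \eqref{eq:event} and $\sigma_j^2\le2t_i/p$, we obtain
\[
 \|A_i\|\le C\ell t_i+C\omega\ell^2t_i\le C\ell t_i .
\]
Since $B_i-\Gamma_i=B_iA_i\Gamma_i$, this proves the second part of \eqref{eq:reg1}.

Now take traces. We have $\tr\Pi_j=p-1$ and $|\tilde w_j|^2=p\{1+O(\omega)\}$, so the terms in $\sigma_j^2$ cancel to leading order. As $\sum_{j\le i}(\bar s_j^2-\sigma_j^2)=t_i$, we get $\tr A_i=pt_i\{1+O(\omega\ell^2)\}$. Therefore
\[
 \tr(B_i-\Gamma_i)=\tr A_i+O(\omega p\|A_i\|)=pt_i\{1+O(\omega\ell^2)\},
\]
which proves the third part.

\paragraph{Step 3: the mean.}
In Steps 3 and 4, each quantity from round $i$ is multiplied by the indicator that the round is active. The moment bounds do not use the event of Step~2. From regularity, \eqref{eq:apriori} and $\Gamma'\succeq I/2$,
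\[
 X\lesssim\sqrt{U/\varphi},\qquad
 \Delta,\ \Delta'\lesssim\sqrt{p\bar t},\qquad
 \|B-\Gamma'\|,\ \kappa-1\lesssim\bar t,\qquad
 f\lesssim\sqrt{\tau p}\ \bar t .
\]
Define $\Xi_i=\varphi^2X^2+\rho_iD_i-\rho_{i-1}D_{i-1}$. Because $w_\perp$ is orthogonal to $\Delta$, \eqref{eq:clock} gives
\[
 \Xi_i=\varphi(X^2-D)+\frac{\varphi X^2(|w_\perp|^2-p)}{\rho+p}+2\rho\ip{\Delta'}f+\rho|f|^2 .
\]
The first and third terms are martingale differences for $(\mathcal D_i)$. For the third, this holds because $E_i$ is centered given $(\mathcal D_{i-1},w)$. Since $X^2-D=2H\chi|\Delta|+(\chi^2-1)|\Delta|^2$, the four terms are respectively
\[
 \lesssim U\sqrt{p\varphi/\rho},\qquad
 \lesssim U\sqrt p\,\varphi/\rho,\qquad
 \lesssim Up\sqrt{\tau\bar t},\qquad
 \lesssim Up\,\tau\bar t .
\]
By \eqref{eq:burk} and \eqref{eq:lowclock},
\[
 \max_j\Bigl|\sum_{i\le j}\Xi_i\Bigr|+\max_j\Bigl|\sum_{i\le j}\varphi_i^2(X_i^2-D_{i-1})\Bigr|
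 \lesssim U\sqrt p+Up\sqrt{\tau n\bar t_n}\lesssim UpN^{-5\eta}.
\]
With probability $1-O(N^{-2})$, the left side is thus at most $UpN^{-\eta}$.

Next, $D\ge H^2$ implies
\[
 \rho_i|\Delta_i|^2-\rho_{i-1}|\Delta_{i-1}|^2
 =\Xi_i-\varphi^2X^2+\varphi H^2
 \le\Xi_i-\varphi^2(X^2-D)+\varphi(1-\varphi)H^2 .
\]
Sum this inequality, and use \eqref{eq:lowclock} and $H^2m=Up$. After every active round we get $\rho_i|\Delta_i|^2\le Up(2\ell+N^{-\eta})$, so \eqref{eq:reg2} holds.

Combined with Step~2, this shows that with probability $1-O(N^{-2})$ all $n$ rounds are active. On the same event, summing the definition of $\Xi_i$ gives
\begin{equation}\label{eq:maindrift}
 \sum_i\varphi_i^2X_i^2\le H^2(\rho_0+mN^{-\eta}).
\end{equation}

\paragraph{Step 4: the remaining drift.}
We first bound the movement of the surrogate. When $|s|\le1/2$, \eqref{eq:split} gives
\[
 G_i-G_{i-1}=\{R(\bar s^2)-R(s^2)\}Z,\qquad
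 |Z-\Gamma^{-1/2}g|\le C(|s||w_\perp|+s^2|Z|).
\]
Given $\mathcal D_{i-1}$, the $q$th moment norm of $s$ is at most $C_q\bar s$, and those of $g$, $Z$ and $w_\perp$ are at most $C_q\sqrt p$. A Taylor expansion of $R$ therefore yields
\begin{equation}\label{eq:surrogate}
 G_i-G_{i-1}=(\bar s^2-s^2)R'(0)\Gamma^{-1/2}g+\mathrm{rem}_i ,
\end{equation}
where $\mathrm{rem}_i$ has conditional $q$th moment norm at most $C_q\bar s^3\sqrt p$. The event $|s|>1/2$ contributes no more than this to the remainder, because its indicator is at most $8|s|^3$.

The leading term in \eqref{eq:surrogate} is a martingale difference for the filtration that includes the hidden variables. Moreover,
\[
 \bar s_j^2\le C\ell^2\Bigl(\frac{U\varphi_j}{\rho_j^2}+\mathbf 1\{\rho_j\le p\}\frac{\bar t_j}p\Bigr).
\]
This deterministic bound is $\lesssim\bar t_j/p$, and its sum over $j\le i$ is $\lesssim\bar t_i$. Hence \eqref{eq:burk} gives
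\begin{equation}\label{eq:move}
 G_i-G_{i-1}\lesssim\bar t_i/\sqrt p,\qquad
 G_i-G_0\lesssim\bar t_i+\bar t_i^{\,3/2}\lesssim\bar t_i .
\end{equation}

Define the drift $\mu_i=M_i-h-\sqrt\tau\ip{w_i}{G_0}$. In an active round, $H+\ip w{\Delta'}=X\{1-|w_\perp|^2/(\rho+p)\}$. Therefore $\mu_i/\sqrt\tau=-\varphi X+e_i$, where
\[
 e_i=\frac{X(|w_\perp|^2-p)}{\rho+p}+(\kappa-1)\ip w{g'}+\ip w{G_i-G_0}.
\]
The first term is $\lesssim\sqrt{U\varphi}\,\sqrt p/\rho$.

Given $(\mathcal D_{i-1},w)$, the second term is centered Gaussian with standard deviation
\[
 \bigl|(w^\top Bw)^{1/2}-(w^\top\Gamma'w)^{1/2}\bigr|\le2\,|w^\top(B-\Gamma')w|/|w| .
\]
For $\rho>p$ we simply bound this by $2\|B-\Gamma'\||w|\lesssim\sqrt p\,\bar t$. For $\rho\le p$, the choice of $\sigma$ gives
\[
 w^\top(B-\Gamma')w=\{w^\top(B-\Gamma)w-\tr(B-\Gamma)\}+\bar s^2|w_\perp|^2+\tr(B-\Gamma)\Bigl(1-\frac{|w_\perp|^4}{p^2}\Bigr).
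\]
The moment norms of a centered Gaussian quadratic form are bounded by multiples of its Frobenius norm, so the right side is $\lesssim\sqrt p\,\bar t$. Since $1/|w|\lesssim1/\sqrt p$, the second term of $e_i$ is $\lesssim\bar t$ when $\rho\le p$.

For the third term, \eqref{eq:move} gives $|w|\,|G_i-G_{i-1}|\lesssim\bar t$. Given the entire past and $(\chi,\zeta)$, the vector $w_\perp$ is Gaussian with covariance at most $I$ and with mean $s\Pi\Gamma^{-1}g$ or zero. That mean is $\lesssim\sqrt{\bar t}\le1$. By H\"older's inequality and \eqref{eq:move}, $\ip w{G_{i-1}-G_0}\lesssim\bar t$ as well.

Recall that $\bar t=U/\rho$ and $\sqrt U\le KN^{\eta/2}$. We always have $\varphi p\ge1/2$, and $\varphi\ge1/2$ when $\rho>p$. In all cases, therefore,
\[
 e_i\lesssim\sqrt{U\varphi_i}\ \frac{N^{\eta/2}\sqrt p}{\rho_i},\qquad \varphi_iX_i\lesssim\sqrt{U\varphi_i}.
\]
By Lemma~\ref{lem:clock},
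\[
 \sum_i\bigl(2|\varphi_iX_ie_i|+e_i^2\bigr)\lesssim U\Bigl(N^{\eta/2}\sqrt p+\frac{N^\eta p}{\rho_n}\Bigr)\lesssim H^2mN^{-9\eta}.
\]
Combining this with \eqref{eq:maindrift} and $\rho_0=N-m/2$ gives
\begin{equation}\label{eq:drift}
 \Pb\Bigl\{\sum_{i\le n}\mu_i^2>h^2(N-m/3)\Bigr\}=O(N^{-2}).
\end{equation}

\paragraph{Step 5: change of measure.}
Let $\Qb$ follow the recipe of Step~1, except that $y_i$ is always drawn from $\cN(h+\sqrt\tau\ip{w_i}{G_0},1)$. The conditional law in \eqref{eq:split} is a Gaussian kernel defined for every $g$, so $\Qb$ is well defined. Let $\F_{i-1}$ contain everything drawn before $y_i$. Given $G_0$, the law $\Qb$ satisfies \eqref{eq:model} with $\theta=h$ and $\gamma=\sqrt\tau G_0$.

The test therefore rejects with $\Qb$-probability at most $\alpha$. Its rejection probability under $\Pb$ is the integral in the theorem. Lemma~\ref{lem:pad}(b) and \eqref{eq:drift} complete the proof. \qed

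\subsection{Proof of Theorem~\ref{thm:robust}}
\label{app:robust}

We replace Lemma~\ref{lem:pad}(a) by a bet on a smoothed Gaussian rejection event. The argument is the betting form of Lindeberg's method \citep{shafer2001}.

\begin{lemma}\label{lem:bet}
Let $X_1,\dots,X_n$ be martingale differences. Put $M_i=\sum_{j\le i}X_j$, $Q_i=\sum_{j\le i}X_j^2$ and $\Lambda=\sum_i\E(|X_i|^3\mid\F_{i-1})$. For $t\in\R$ and $0<\eta\le1/10$,
\[
 \Pb\{M_n\ge t+\eta,\ |Q_n-1|\le\eta^3,\ \Lambda\le\eta^6\}\le\Phi(-t)+20\eta .
\]
\end{lemma}

\begin{proof}
Set $X_i=0$ from the first round at which the partial sum defining $\Lambda$ exceeds $\eta^6$. This change is predictable and leaves the sequence unaltered on the event in question. We may thus assume that $\sum_i\E|X_i|^3\le\eta^6$.

Let $g$ be the cdf of $t$ plus three independent uniform variables on $[0,\eta/3]$. Its first three derivatives are bounded by $3/\eta$, $9/\eta^2$ and $54/\eta^3$. For $q\le q_0=1+\eta^3$, put $u(q,x)=\E g(x+\sqrt{q_0-q}\,Z)$ with $Z\sim\cN(0,1)$.

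Suppose that $q+y^2\le q_0$, and let $f=u(q+y^2,\cdot)$, so that $u(q,x)=\E f(x+yZ)$. Expanding $f$ to second order and $f'$ to first order gives
\[
 u(q+y^2,x+y)\le u(q,x)+\partial_xu(q,x)\,y+54\eta^{-3}|y|^3,
\]
because $(1+\E|Z|^3)/6+1/2<1$.

Let $J\le n$ be the last index with $Q_J\le q_0$, and sum this inequality up to $J$. The linear terms summed up to $\min(J+1,n)$ have mean zero, since $\{i\le J+1\}=\{Q_{i-1}\le q_0\}$. The extra term has expected absolute value at most $(3/\eta)\E\max_i|X_i|\le3\eta$. Also $u(0,0)\le\Phi(-t)+4.5\eta$. Hence
\[
 \E u(Q_J,M_J)\le\Phi(-t)+7.5\eta+54\eta^3 .
\]
On the event in the lemma, $J=n$ and $u(Q_n,M_n)\ge1-9\eta$. Since $u\ge0$, the claim follows.
\end{proof}

\paragraph{Step 1: validity.}
Condition on $\F_{n_0}$ and put $\tilde\beta=\widehat\Sigma^{1/2}\beta$. By \eqref{eq:ball}, $|\widehat\beta-\tilde\beta|\le\varrho$ except with probability $\eta$. On that event the fallback interval covers $\theta$. The center of \eqref{eq:rinterval} has error $\sum c_i\xi_i+\ip{a_n}{\widehat\beta-\tilde\beta}$, and its last term is at most $|a_n|\varrho$ in absolute value. Furthermore,
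\[
 \Bigl\{\sum c_i^2(\widehat\xi_i-\xi_i)^2\Bigr\}^{1/2}\le\varrho\|V\|^{1/2}\max_i|c_i| .
\]
Thus \eqref{eq:check} implies $|\sum c_i^2\xi_i^2/v-1|\le\eta^3$. Integrating the tail bound implied by \eqref{eq:subg} gives $\E(|\xi_i|^3\mid\F_{i-1})\le8$. We may therefore apply Lemma~\ref{lem:bet} to $\pm c_i\xi_i/\sqrt v$. Each tail error is at most $(\delta/2-21\eta)+20\eta+\eta=\delta/2$.

\paragraph{Step 2: contraction on iid data.}
The length does not depend on $\beta$, so uniformity is automatic. Since $d/n\le1/\log N$, we have $(\log n)^{-1/4}\le\zeta\to0$ and $\zeta^8\le\bar d/T\le\zeta^7$.

By \eqref{eq:cov}, with probability tending to one,
\[
 \|\widehat\Sigma^{-1/2}\Sigma\widehat\Sigma^{-1/2}-I\|\le\zeta^3 .
\]
Also $\widehat\sigma^2/\sigma^2=1+O_P(d/n_0+n_0^{-1/2})$. Condition on an initial sample for which the display holds, and normalize $|a_{n_0}|=1$.

In this proof write $\rho_i=r_i+\bar d$ and $s_i=r_i+\max(\bar d,|\tilde x_i|^2)$. Write $c_i=|a_{i-1}|W_i/s_i$, so that $W_i$ is the truncated projection of $\tilde x_i$ on a predictable unit vector. Then
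\[
 |a_i|^2=|a_{i-1}|^2\Bigl(1-W_i^2\,\frac{2s_i-|\tilde x_i|^2}{s_i^2}\Bigr),
 \qquad
 \frac{2s_i-|\tilde x_i|^2}{s_i^2}\ge\frac{\rho_i+r_i}{\rho_i^2}\Bigl\{1-\frac{2(|\tilde x_i|^2-\bar d)_+}{\bar d}\Bigr\}.
\]
Given the earlier covariates, sub-Gaussianity yields $\E W_i^2\ge1-C\zeta^3$ and $\E W_i^4\le C$. Since $\zeta^3\bar d\ge n/\log^3n$, the variance assumption yields $\E(|\tilde x_i|^2-\bar d)_+^2\le C\zeta^6\bar d^{\,2}$. By Cauchy--Schwarz, $|a_i|^2/P_i$ is a nonnegative supermartingale, where
\[
 P_i=\exp\Bigl\{-(1-C\zeta^3)\sum_{n_0<j\le i}\Bigl(\frac2{\rho_j}-\frac{\bar d}{\rho_j^2}\Bigr)\Bigr\}.
\]
Comparing the sums with integrals, and using $\zeta^3\log(T/\bar d)\le C\zeta^2$, we obtain
\begin{equation}\label{eq:P}
 P_i\le
 \begin{cases}
 (\rho_i/T)^2(1+C\zeta^2+C\bar d/\rho_i),& i\le n_0+T,\\[2pt]
 C(\bar d/T)^2\exp\{-(1-C\zeta^3)(i-n_0-T)/\bar d\},& i\ge n_0+T .
 \end{cases}
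\end{equation}

\paragraph{Step 3: the check passes.}
We have $\E c_i^2\le(1+\zeta^3)P_{i-1}/\rho_i^2$, so \eqref{eq:P} gives $\E\sum c_i^2\le(1+C\zeta^2)/T$. Let $c_i^\circ=\ip{\tilde x_i}{a_{n_0}}/T$ for $n_0<i\le n_0+T$, and let $c_i^\circ=0$ afterwards. Then
\[
 T\sum c_ic_i^\circ=1-\ip{a_{n_0+T}}{a_{n_0}},\qquad \E|a_{n_0+T}|\le C\zeta^7,\qquad T\,\E\sum(c_i^\circ)^2\le1+\zeta^3 .
\]
Hence $\E\sum(c_i-c_i^\circ)^2\le C\zeta^2/T$. Chebyshev's inequality gives $T\sum(c_i^\circ)^2=1+O_P(\zeta^3)$, and so $T\sum c_i^2=1+O_P(\zeta)$.

Ville's inequality and \eqref{eq:P} give
\[
 \max_i|c_i|\le\max_i\frac{|a_{i-1}|}{\zeta\rho_i}=O_P\Bigl(\frac1{\zeta T}\Bigr).
\]
Given the covariates, $\sum c_i^2\xi_i^2$ has mean $\sigma^2\sum c_i^2$ and variance at most $C\sum c_i^4$. It therefore equals $v\{1+O_P(\zeta)\}$.

By \eqref{eq:cov}, $\|V/n-I\|=o_P(1)$, and so $\varrho^2=O_P(\bar d/n)$. It follows that $\varrho\|V\|^{1/2}\max_i|c_i|=O_P(\zeta^{5/2}\sqrt v)$. The left side of the first condition in \eqref{eq:check} is thus $O_P(\zeta\sqrt v)$, while $\eta^3$ has order $\zeta^{3/4}$. Finally, $\sum|c_i|^3/v^{3/2}=O_P(\zeta^{-1}T^{-1/2})=o_P(\eta^6)$. Both conditions hold with probability tending to one.

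\paragraph{Step 4: the length.}
Let $k=n-n_0-T=\min(n-2n_0,\ n_0+\lceil\bar d\log n\rceil)$. If the second entry is the minimum, then $(1-C\zeta^3)k\ge\bar d\log n$, because $C\zeta^3n\le n_0$. Otherwise $\bar d\log n\ge n/2$, so $\bar d=d$ and $(1-C\zeta^3)k=(1-o(1))n\ge d\log N$. In both cases $P_n\le C/N$, and so $|a_n|\varrho=o_P(N^{-1/2})$.

We also have $T\ge(1+\epsilon/2)N$. If $N\le n/\log n$, this follows from $T\ge\zeta n$. Otherwise $\log N\sim\log n$, and
\[
 T\ge n-d\log N-o(n)\ge N+\Bigl\{\frac\epsilon{1+\epsilon}-o(1)\Bigr\}n\ge(1+\epsilon/2)N .
\]
Undoing the normalization, the half-length is
\[
 (a^\top\Sigma^{-1}a)^{1/2}\bigl[\{z+o_P(1)\}\sigma/\sqrt T+o_P(N^{-1/2})\bigr],
\]
which proves the theorem. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:regimes}}
\label{app:main}

Let $\mathcal I$ satisfy \eqref{eq:valid}, and let $h>0$. The events $\{\underline\theta>-h\}$ and $\{\overline\theta<h\}$ define tests of $\theta=-h$ and $\theta=h$, each of level $\delta/2$. At least one of them occurs whenever $\len(\mathcal I)<2h$. Under the conditions of Theorem~\ref{thm:lower}, it follows that
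\begin{equation}\label{eq:length}
 \inf_\gamma\Pb_{0,\gamma}\{\len(\mathcal I)<2h\}\le2\Phi\bigl(h\sqrt{N-m/3}-z\bigr)+O(N^{-2}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\epsilon\in(0,1)$. Theorem~\ref{thm:upper} gives $n^*\le\lceil N+(1+\epsilon)p\log N\rceil$ for large $N$.

Now let $n\le N+(1-\epsilon)p\log N$, and take $h=z/\sqrt{N-m/6}$ in \eqref{eq:length}. The right side is at most $1-cm/N+O(N^{-2})$ for a constant $c>0$. This is less than $1-1/N$, because $m\ge N^\nu$. Since $2h>2z/\sqrt N$, requirement \eqref{eq:short} fails.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regimes}]
Let $N\to\infty$. If $\liminf n/(N+p\log N)>1$, then $2z/\sqrt N$ is attainable by Theorem~\ref{thm:robust}, with validity under \eqref{eq:subg}.

Suppose instead that $n\le(1-\epsilon')(N+p\log N)$ along a subsequence, for some $\epsilon'\in(0,1)$. Put $h=z(1-\epsilon'/2)^{-1/4}/\sqrt N$. When $p\ge\sqrt N$, apply \eqref{eq:length} with $(1-\epsilon')N$ in place of $N$. When $p<\sqrt N$, eventually $n\le(1-\epsilon'/2)N$, and we apply the Neyman--Pearson lemma to the same two tests with $\gamma=0$ known. In both cases,
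\[
 \inf_\gamma\Pb_{0,\gamma}\bigl\{\len(\mathcal I)\le2z/\sqrt N\bigr\}
 \le2\Phi\bigl\{z(1-\epsilon'/2)^{1/4}-z\bigr\}+o(1).
\]
The right side is bounded away from one. Hence $2z/\sqrt N$ is not attainable, even if validity is required only for Gaussian noise.

Parts (i) and (ii) follow by setting $N=(2z/L_n)^2$. In (ii) it suffices to treat small $\epsilon$. In (iii), every sequence $L_n\to0$ gives $p\log N/n\to\infty$.

For the last statement, suppose first that $p\log n=o(n)$. Part (i), with $\epsilon$ tending to zero slowly, gives the attainability of a length $(1+o(1))2z/\sqrt n$. Otherwise, every choice $N=(1+o(1))n$ has $\liminf n/(N+p\log N)<1$, so no such length is attainable.
\end{proof}

\end{document}
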